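# Exact accuracy limits for common solutions of hierarchical fixed point and split monotone variational inclusion problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

We determine how accurately a method with a finite evaluation budget can solve three problems at once: a hierarchical fixed point problem for mappings $S$ and $T$, a split monotone variational inclusion, and a fixed point problem for a demimetric mapping. Suppose that the space has dimension at least four, the fixed points of $T$ lie in a given ball of radius $R$, and $S$ is $q$-Lipschitz with $q\le1$. If the constraint residuals must be arbitrarily small, the best dual gap that can be guaranteed is at most $\max\{q^2-3/4,0\}R^2$, and it tends to this value as the bound on $\|S0\|$ grows. For a $\beta$-strongly monotone, $L$-Lipschitz upper-level operator, the corresponding value is $\max\{L-2\beta,0\}R^2$. The lower bounds hold for randomized methods and for every finite budget. The upper bounds are reached deterministically by solving a deliberately modified variational inequality.

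*Key words and phrases:* hierarchical fixed point problem, split monotone inclusion problem, demimetric mapping, dual gap function, lower bound.

## Introduction

Let $H_1$ and $H_2$ be nonzero real Hilbert spaces, and let $T:H_1\to H_1$ be nonexpansive with fixed point set $F(T)$. For a monotone operator $B:H_1\to H_1$, consider the problem

$$\text{find } p\in F(T)\ \text{ such that }\ \langle Bp,y-p\rangle\ge0\quad\forall\,y\in F(T),\tag{1}$$

and denote its solution set by $\Theta$. If $B=I-S$ with $S$ nonexpansive, this is the hierarchical fixed point problem (HFPP) of A. Moudafi and P.-E. Maingé [7]. If $B$ is strongly monotone and Lipschitz, it is the hierarchical variational inequality treated by I. Yamada and N. Ogura [15].

The split monotone variational inclusion problem (SMVIP) of A. Moudafi [6] asks for $p\in H_1$ with

$$0\in f_1(p)+E_1(p),\qquad 0\in f_2(Ap)+E_2(Ap),\tag{2}$$

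where $A:H_1\to H_2$ is bounded and linear. Its solution set is denoted by $\Omega$.

K.R. Kazmi et al. [5] coupled the HFPP with a split equilibrium problem, and D.-J. Wen [14] studied an iteration for $\Theta\cap\Omega$. G.C. Ugwunnadi, L.Y. Haruna and M.H. Harbau [13] added a demimetric mapping $W$ and proposed an accelerated Krasnoselski-Mann type algorithm for finding a point of

$$\Gamma=\Theta\cap\Omega\cap F(W).$$

They state a strong convergence theorem (see Example 2 below) and support the acceleration numerically, but give no error estimate. We ask which estimates are possible for this problem, by any algorithm.

For (1) alone, estimates are known. The usual measure of error at the upper level is the dual gap

$$\operatorname{gap}(x)=\sup_{y\in F(T)}\langle By,x-y\rangle.$$

S. Samadi and F. Yousefian [10], P. Dvurechensky et al. [4] and R.I. Boţ et al. [3] obtained polynomially decaying upper bounds for this gap and for the lower-level error, under boundedness or geometric assumptions.

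The closest negative result we know in the literature is due to H. Zhang et al. [16]. They showed that zero-respecting methods cannot guarantee a small *absolute* error in the optimal value of a simple bilevel program. Their examples have dimension growing with the number of iterations, and the one-sided error can still be made arbitrarily small.

For the common solution problem, even the one-sided error has a limit that no budget overcomes, and we compute this limit. Suppose that $\dim H_1\ge4$, that $F(T)$ lies in a given ball of radius $R$, and that the constraint residuals must be arbitrarily small. Write $t_+=\max\{t,0\}$. The constants below are sharp as the bound on $\|B0\|$ tends to infinity.

(a) For $B=I-S$ with $S$ $q$-Lipschitz, $q\le1$, the best gap that can be guaranteed is $(q^2-3/4)_+R^2$. For nonexpansive $S$ it is $R^2/4$ (Theorem 1).

(b) For $\beta$-strongly monotone, $L$-Lipschitz $B$, it is $(L-2\beta)_+R^2$. In the hard instances for (a) and (b), the SMVIP is a single linear equation.

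(c) A natural strategy is to merge all constraints into the lower level and solve the resulting hierarchical problem. For methods that do so, the constant in (a) becomes $(3\sqrt3\,q-9/2)_+R^2$, about $0.696R^2$ for $q=1$ (Theorem 2).

(d) The optimal guarantee is compatible with convergence on each individual problem. For $q<1$ or $\beta>0$ the convergence is strong (Theorem 3).

The main tool is a three-point inequality, Lemma 3. For nonexpansive $S$ it shows that one should replace $x-Sx$ by $\frac78x-S(x/2)$.

## 1 Preliminaries

An operator $B$ is $\beta$-strongly monotone if $\langle Bx-By,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$. We allow $\beta=0$. It is $\alpha$-inverse strongly monotone, $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$, or equivalently if $I-2\alpha B$ is nonexpansive.

Following W. Takahashi [11], a mapping $W$ with $F(W)\neq\varnothing$ is $h$-demimetric, $h<1$, if

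$$\langle x-p,x-Wx\rangle\ge\tfrac{1-h}{2}\|x-Wx\|^2\quad\text{for all }x\text{ and all }p\in F(W).$$

A nonexpansive mapping with a fixed point is $0$-demimetric.

We write $P_K$ for the metric projection onto $K$ and $d(\cdot,K)$ for the distance to $K$. The following facts are standard (see [2]).

**Lemma 1.**

*(i) If $K$ is closed and convex and $y\in K$, then $\langle P_Kx-x,P_Kx-y\rangle\le0$ and $\|y-x\|^2\ge\|P_Kx-x\|^2+\|y-P_Kx\|^2$.*

*(ii) If $T$ is nonexpansive, then $I-T$ is demiclosed at zero: $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.*

*(iii) If $B$ is monotone and continuous, a point $x\in F(T)$ solves (1) if and only if $\operatorname{gap}(x)\le0$.*

*(iv) For a continuous convex function $g$, let $\operatorname{prox}_gx$ be the minimizer of $g+\frac12\|\cdot-x\|^2$. Then $\operatorname{prox}_g$ is nonexpansive, its fixed points are the minimizers of $g$, and $x-\operatorname{prox}_gx\in\partial g(\operatorname{prox}_gx)$.*

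*(v) The subdifferential of a maximum of finitely many continuously differentiable convex functions is the convex hull of the gradients of the active functions.*

## 2 Main results

Fix $R,M>0$ and put $C=\{x\in H_1:\|x\|\le R\}$. We consider two classes $\mathcal B$ of operators on $H_1$ and attach constants $c$ and $r$ to each.

| Class $\mathcal B$ | Members | $c$ | $r$ |
|---|---|---|---|
| $\mathcal N_q$, $0\le q\le1$ | $B=I-S$ with $S$ $q$-Lipschitz | $(q^2-3/4)_+$ | $1/2$ |
| $\mathcal M_{\beta,L}$, $0\le\beta\le L$, $L>0$ | $\beta$-strongly monotone, $L$-Lipschitz $B$ | $(L-2\beta)_+$ | $L$ |

**Assumption 1.**

*(C1) $B\in\mathcal B$ and $\|B0\|\le M$.*

*(C2) $T:H_1\to H_1$ is nonexpansive and $F(T)\subset C$.*

*(C3) For $i=1,2$, $E_i$ is maximal monotone and $f_i$ is $\alpha_i$-inverse strongly monotone on $H_i$. With $0<\mu<2\min\{\alpha_1,\alpha_2\}$, set $U=(I+\mu E_1)^{-1}(I-\mu f_1)$ and $V=(I+\mu E_2)^{-1}(I-\mu f_2)$. The problem is scaled so that $\|A\|\le1$.*

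*(C4) $W:H_1\to H_1$ is $h$-demimetric for a given $h<1$.*

*(C5) $\Gamma\ne\varnothing$.*

The mappings $U$ and $V$ are nonexpansive, and $\Omega=F(U)\cap A^{-1}F(V)$. Put $D=F(T)\cap\Omega\cap F(W)$ and

$$\operatorname{res}(x)=\max\{\|x-Tx\|,\ \|x-Ux\|,\ \|Ax-VAx\|,\ (1-h)\|x-Wx\|\}.$$

By Lemma 1(iii), $x\in\Gamma$ if and only if $\operatorname{res}(x)=0$ and $\operatorname{gap}(x)\le0$.

**Definition 1.** A *method* has a finite budget $n$. It makes at most $n$ evaluations of $B,T,U,V,W,A,A^*$ and returns a point $x\in H_1$. The evaluation points and the output may depend in any measurable way on earlier answers and on a random seed.

The *accuracy limit* $\varepsilon^*(M)$ is the infimum of the numbers $\varepsilon\ge0$ with the following property: for every $\delta>0$, some method satisfies

$$\mathbb E\operatorname{res}(x)\le\delta,\qquad\mathbb E\operatorname{gap}(x)\le\varepsilon+\delta\tag{3}$$

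on all problems obeying Assumption 1. The method and its budget may depend on $\delta,\mathcal B,R,M$ and $h$.

**Lemma 2.** *If $\operatorname{res}(x)>0$, one evaluation of each of $T,U,V,W,A,A^*$ gives a unit vector $a(x)$ such that $\langle a(x),x-p\rangle\ge\frac12\operatorname{res}(x)$ for all $p\in D$.*

*Proof.* Among $x-Tx$, $x-Ux$, $A^*(Ax-VAx)$ and $(1-h)(x-Wx)$, choose a vector $v$ corresponding to a largest term in $\operatorname{res}(x)$. Then $\|v\|\le\operatorname{res}(x)$, and the demimetric inequality gives $\langle v,x-p\rangle\ge\frac12\operatorname{res}(x)^2$ for $p\in D$. Since $D\neq\varnothing$, we have $v\ne0$. Take $a(x)=v/\|v\|$. □

Define the modified operator

$$\hat Bx=B(\tau x)+r(1-\tau^2)x,\qquad\tau=1-c/r\in[0,1].\tag{4}$$

It is monotone, it has a Lipschitz constant depending only on $\mathcal B$, and $\hat B0=B0$.

**Lemma 3.** *For $B\in\mathcal B$ and all $x,p,y\in H_1$,*

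$$\Phi:=\langle By,x-y\rangle+\langle Bp,y-p\rangle+\langle\hat Bx,p-x\rangle\le\frac c2\big(\|p\|^2+\|y\|^2\big).\tag{5}$$

*Consequently, under Assumption 1,*

$$\operatorname{gap}(x)\le cR^2+\langle\hat Bx,x-p\rangle\qquad\text{for all }x\in H_1,\ p\in\Gamma.\tag{6}$$

*Proof. The class $\mathcal N_q$.* Raising a smaller $q$ to $\sqrt3/2$ changes neither $c$ nor $\hat B$. We may therefore assume $q^2=c+3/4$ with $0\le c\le1/4$. Then

$$\tau=1-2c,\qquad\hat Bx=\nu x-Sz,\qquad\text{where }z=\tau x,\ \ \nu=1-2c^2.$$

Put $u=Sp-Sz$ and $v=Sy-\frac12(Sp+Sz)$. The identity

$$q^2\|p-z\|^2+\Big\|y-\frac{p+z}2\Big\|^2=\Big(q^2-\frac14\Big)\|p-z\|^2+\frac12\|y-p\|^2+\frac12\|y-z\|^2$$

holds for any three points, and its right side has positive coefficients. Applying it also to $Sp,Sy,Sz$ and using the Lipschitz condition, we get

$$\|u\|^2+q^{-2}\|v\|^2\le q^2\|p-z\|^2+\Big\|y-\frac{p+z}2\Big\|^2.\tag{7}$$

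The terms of $\Phi$ that contain $S$ add up to

$$\Big\langle u,p-\frac{x+y}2\Big\rangle+\langle v,y-x\rangle\le\frac12\Big(\|u\|^2+\Big\|p-\frac{x+y}2\Big\|^2+q^{-2}\|v\|^2+q^2\|y-x\|^2\Big).$$

Together with (7), this gives

$$\begin{aligned}2\Phi\le{}&q^2\|p-\tau x\|^2+\Big\|y-\frac{p+\tau x}2\Big\|^2+q^2\|y-x\|^2+\Big\|p-\frac{x+y}2\Big\|^2\\&+2\langle y,x-y\rangle+2\langle p,y-p\rangle+2\nu\langle x,p-x\rangle.\end{aligned}$$

On the right, the coefficients of $\langle p,y\rangle$, $\langle x,y\rangle$ and $\langle x,p\rangle$ are, respectively,

$$-1-1+2=0,\qquad-\tau-2q^2+\tfrac52=0,\qquad-\tau\big(2q^2-\tfrac12\big)-1+2\nu=0.$$

Both $\|p\|^2$ and $\|y\|^2$ have coefficient $q^2-3/4=c$. The coefficient of $\|x\|^2$ is

$$(1+c)(1+\tau^2)-2\nu=-2c(1-2c-2c^2)\le0.$$

This proves (5).

*The class $\mathcal M_{\beta,L}$.* Lowering $\beta$ if necessary, assume $\beta\le L/2$, so that $\tau=2\beta/L$. The operator $N=B-2\beta I$ is $L$-Lipschitz, because

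$$\|Nx-Ny\|^2=\|Bx-By\|^2-4\beta\big(\langle Bx-By,x-y\rangle-\beta\|x-y\|^2\big).$$

Also $\hat Bx=N(\tau x)+Lx$. Strong monotonicity at the pair $p,y$ now yields

$$\begin{aligned}\Phi&\le\langle Ny-N(\tau x),x-p\rangle+\langle2\beta y-Lx,x-p\rangle-\beta\|y-p\|^2\\&\le\frac L2\|y-\tau x\|^2+\frac L2\|x-p\|^2+\langle2\beta y-Lx,x-p\rangle-\beta\|y-p\|^2\\&=\frac c2\big(\|p\|^2+\|y\|^2\big)-\frac L2(1-\tau^2)\|x\|^2.\end{aligned}$$

Finally, if $p\in\Gamma$ and $y\in F(T)$, then $p,y\in C$ and $\langle Bp,y-p\rangle\ge0$. Hence (5) implies (6). □

**Remark 1.** For $c=0$, inequality (5) says that $B$ is 3-cyclically monotone. The thresholds $q=\sqrt3/2$ and $L=2\beta$ agree with the classical angle $\pi/3$ for rotations, which goes back to E. Asplund [1]. Our contribution concerns $c>0$.

By (6), it is enough to solve the variational inequality for $\hat B$ on $D$ approximately. We do so by a shrinking projection scheme in the spirit of W. Takahashi et al. [12].

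**Algorithm 1.**

**Initialization.** *Given $\delta>0$ and a monotone $\Lambda$-Lipschitz operator $G$, $\Lambda>0$, put*

$$\sigma=2\delta/R^2,\quad\gamma=\sigma/(\Lambda+\sigma)^2,\quad\lambda=\sqrt{1-\gamma\sigma},\quad Q=I-\gamma(G+\sigma I).$$

*Let $m\ge1$ be the least integer with $4\lambda^mR^2\le\gamma\delta$. Set $C_1=C$ and $k=1$.*

**Step 1.** *Compute $x_k=(P_{C_k}Q)^m0$.*

**Step 2.** *If $\operatorname{res}(x_k)\le\delta$, return $x_k$.*

**Step 3.** *Put $C_{k+1}=\{y\in C_k:\langle a(x_k),x_k-y\rangle\ge\delta/2\}$, increase $k$ by one and go to Step 1.*

**Lemma 4.** *Under Assumption 1, Algorithm 1 stops after a number of evaluations bounded in terms of $\delta,R,\Lambda$ and an upper bound for $\|G0\|$. Its output $x$ lies in $C$ and satisfies*

$$\operatorname{res}(x)\le\delta,\qquad\langle Gx,x-p\rangle\le\delta\quad\forall\,p\in D.\tag{8}$$

*Proof.* The mapping $Q$ is a $\lambda$-contraction, since $1-2\gamma\sigma+\gamma^2(\Lambda+\sigma)^2=\lambda^2$. Lemma 2 gives $D\subset C_k$ for all $k$. Write $z_{k,j}=(P_{C_k}Q)^j0$, so that $\|x_k-z_{k,m-1}\|\le\lambda^{m-1}R$. For $p\in D$, Lemma 1(i) gives

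$$\gamma\langle Gx_k+\sigma x_k,x_k-p\rangle\le\langle Qz_{k,m-1}-Qx_k,x_k-p\rangle\le2\lambda^mR^2\le\gamma\delta/2.$$

Since $\sigma\langle x_k,p-x_k\rangle\le\sigma R^2/4=\delta/2$, the output satisfies (8).

To bound the number of passes, put $\eta=\delta/(5m)$ and $J=1+(2R+\gamma\|G0\|)^2/\eta^2$. Fix $w\in C$ and let $u_k=P_{C_k}Qw$. For $k<l$, Lemma 1(i) gives

$$\|u_k-Qw\|^2+\|u_l-u_k\|^2\le\|u_l-Qw\|^2\le(2R+\gamma\|G0\|)^2.$$

Hence at most $J$ of the points $u_k$ have mutual distances greater than $\eta$. They are therefore all covered by at most $J$ closed balls of radius $\eta$ with centres in $C$.

If $\|z_{k,j}-w\|\le j\eta$, then $\|z_{k,j+1}-u_k\|\le j\eta$. By induction on $j$, the points $z_{k,j}$, $k\geq1$, are covered by at most $J^j$ closed balls of radius $j\eta$ with centres in $C$. For $k<l$ we have $x_l\in C_{k+1}$, so $\|x_k-x_l\|\ge\delta/2>2m\eta$. Thus there are at most $J^m$ passes. □

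With $G=B$ and with $U,V,W$ identity mappings, Lemma 4 shows that problem (1) alone has accuracy limit zero. A positive limit can only come from asking for a *common* solution.

The next lemma hides a convex set in a hyperplane at an unknown height. Its nested intervals follow the resisting oracle technique of A.S. Nemirovski and D.B. Yudin [8].

**Lemma 5.** *Fix a method, all data other than $T$, a unit vector $e\in H_1$ and $\delta\in(0,R]$. There is $t\in[0,\delta]$, and for each nonempty closed convex $K\subset C\cap e^\perp$ there is a proximal mapping $T_K$, such that:*

*(i) $F(T_K)=K+te$;*

*(ii) $\|x\|\le3R+2\|x-T_Kx\|$ for all $x$;*

*(iii) outside one event of probability at most $\delta/(6R)$, the run of the method with $T=T_K$ is the same for every $K$.*

*Proof.* Let $n$ be the budget, and take a positive integer $J\ge6Rn/\delta$. Start from $I_0=[0,\delta]$. For $k=1,\dots,n$, divide $I_{k-1}$ into $J$ equal parts and choose one uniformly at random, independently of the seed and of earlier choices. Let $I_k$ be its closed middle third. The length of $I_k$ is $\ell_k=\delta(3J)^{-k}$. Let $t$ be the midpoint of $I_n$.

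The sets

$$Z_k=(C\cap e^\perp)+I_ke\quad(0\le k\le n),\qquad Z_{n+1}=K+te$$

are closed, convex and decreasing, with diameters at most $3R$. Define

$$w_0=1,\qquad w_{k+1}=\frac{w_k\ell_k}{\ell_k+6R},\qquad g_k=\frac12\max_{0\le j\le k}w_j^2\,d(\cdot,Z_j)^2,$$

and put $T_K=\operatorname{prox}_{g_{n+1}}$. Then (i) holds. We claim that, for $0\le k\le n$,

$$d(x,Z_k)\ge\ell_k\quad\Longrightarrow\quad T_Kx=\operatorname{prox}_{g_k}x.\tag{9}$$

Let $z=\operatorname{prox}_{g_k}x$. By Lemma 1(iv) and (v), $x-z$ is a convex combination of the vectors $w_j^2(z-P_{Z_j}z)$, $j\le k$. Thus $\|x-z\|\le d(z,Z_k)$, which forces $d(z,Z_k)\ge\ell_k/2$. For $j>k$ it follows that

$$w_jd(z,Z_j)\le w_{k+1}\big(d(z,Z_k)+3R\big)\le w_kd(z,Z_k).$$

So $g_{n+1}(z)=g_k(z)$. Since $g_{n+1}\ge g_k$, the point $z$ also minimizes $g_{n+1}+\frac12\|\cdot-x\|^2$. This proves (9).

For $k=0$, (9) says that either $d(x,Z_0)<\delta$ or $T_Kx=\frac12(x+P_{Z_0}x)$. In both cases (ii) follows.

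Consider an auxiliary run in which the $k$-th call to $T$ is answered by $\operatorname{prox}_{g_k}$. This run does not involve $K$. The point $x$ of its $k$-th call depends only on the seed and on $I_0,\dots,I_{k-1}$. If $d(x,Z_k)<\ell_k$, then $\langle x,e\rangle$ lies in the interior of the part chosen at stage $k$, and this has probability at most $1/J$.

By (9), with probability at least $1-n/J$ the auxiliary run coincides with the true run for every $T_K$. By averaging, we can fix the intervals so that the same bound holds over the seed alone. This gives (iii). □

We can now prove the main theorem.

**Theorem 1.** *Let $\dim H_1\ge4$ and let $\mathcal B$ be $\mathcal N_q$ or $\mathcal M_{\beta,L}$. Then*

$$cR^2-\frac{r^3R^4}{M^2}\le\varepsilon^*(M)\le cR^2.$$

*The upper bound is achieved by deterministic methods and holds in every dimension. The lower bound holds even for randomized methods that know all the data except $T$.*

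*Proof.* Run Algorithm 1 with $G=\hat B$. Since $\Gamma\subset D$, (6) and (8) give $\operatorname{res}(x)\le\delta$ and $\operatorname{gap}(x)\le cR^2+\delta$. This is the upper bound.

The lower bound is trivial if $c=0$ or $M\le rR$, since $c\le r$. Assume $c>0$ and $M>rR$.

Choose orthonormal vectors $e_1,\dots,e_4$ and identify $\operatorname{span}\{e_1,e_2\}$ with $\mathbb C$. For $\zeta\in\mathbb C$, $\chi=\operatorname{Re}\zeta$ and $b\in\mathbb R$, define

$$B(u+v)=\zeta u+\chi v+be_3,\qquad u\in\mathbb C,\ v\perp\mathbb C.\tag{10}$$

This operator belongs to $\mathcal N_q$ if $|1-\zeta|\le q$. It belongs to $\mathcal M_{\beta,L}$ if $\chi\ge\beta$ and $|\zeta|\le L$.

Take $\zeta=re^{i\theta}$ with $\cos\theta=\tau/2$, so that $r-2\chi=c$. For the first class, $|1-\zeta|^2=3/4+c=q^2$. For the second, $|\zeta|=L$ and $\chi=\beta$. Put

$$s=rR^2/M<R,\qquad0<\rho<\sqrt{R^2-s^2},\qquad b=(r-\chi)\rho^2/s.$$

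Then $0<b\le M$, so (C1) holds.

Identify a line in $H_2$ with $\mathbb R$ and let $Ax=\langle x,e_3\rangle$. Let $f_1,f_2,E_1$ be zero, let $E_2$ be the normal cone of $\{0\}$, and let $W=I$. Then $U=I$, $V=0$, $\Omega=e_3^\perp$ and $\operatorname{res}(x)\ge|\langle x,e_3\rangle|$.

Suppose that a method satisfies (3), where $\delta^2<R^2-\rho^2-s^2$. Apply Lemma 5 with $e=e_4$. It provides $t\in[0,\delta]$ and two mappings $T_\pm$ whose fixed point sets are the segments $[p_\pm,y_\pm]\subset C$, where

$$p_\pm=\pm\rho+te_4,\qquad y_\pm=\pm\rho e^{i\theta}-se_3+te_4.$$

We have $p_\pm\in\Omega$ and

$$\langle Bp_\pm,y_\pm-p_\pm\rangle=(r-\chi)\rho^2-bs=0.$$

Hence $p_\pm$ is a common solution, and both problems satisfy Assumption 1.

Let $x_\pm$ be the outputs on these problems for the same seed. Parts (ii) and (iii) of Lemma 5, with (3), give

$$\mathbb E\|x_\pm\|\le5R,\qquad\mathbb E\|x_+-x_-\|\le6R\cdot\frac{\delta}{6R}+4\delta=5\delta.\tag{11}$$

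Since $By_\pm=\pm\rho\zeta e^{i\theta}+(b-\chi s)e_3+\chi te_4$, every $x\in H_1$ satisfies

$$\frac12\sum_\pm\langle By_\pm,x-y_\pm\rangle=c\rho^2-\chi s^2+(b-\chi s)\langle x,e_3\rangle+\chi t\big(\langle x,e_4\rangle-t\big).\tag{12}$$

Apply (12) to $x_+$, and use (11), $t\le\delta$ and $\mathbb E|\langle x_+,e_3\rangle|\le\delta$. We obtain

$$\varepsilon+\delta\ge\frac12\sum_\pm\mathbb E\langle By_\pm,x_\pm-y_\pm\rangle\ge c\rho^2-\chi s^2-O(\delta).\tag{13}$$

The implied constant depends only on $r,R,M$, and not on the method or its budget. Let $\delta\to0$, and then let $\rho^2\to R^2-s^2$. Since $c+\chi\le r$, we conclude that $\varepsilon\ge cR^2-rs^2=cR^2-r^3R^4/M^2$. □

Now consider the strategy of merging all constraints into the lower level. A method that solves the merged problem in the usual sense satisfies

$$\mathbb E\sup_{y\in D}\langle By,x-y\rangle\le\delta.\tag{14}$$

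Let $\varepsilon_D^*(M)$ be defined like $\varepsilon^*(M)$, with (14) required in addition to (3).

**Theorem 2.** *If $\dim H_1\ge4$ and $\mathcal B=\mathcal N_q$, then*

$$\lim_{M\to\infty}\varepsilon_D^*(M)=\Big(3\sqrt3\,q-\frac92\Big)_+R^2.$$

*Proof.* Run Algorithm 1 with $G=B$. Monotonicity and (8) give (14). If $q\le\sqrt3/2$, then $\hat B=B$, and (6) finishes the proof.

Let $\kappa=2q/\sqrt3>1$. Write $B=\kappa(I-S/\kappa)-(\kappa-1)I$ and apply (5) to $I-S/\kappa\in\mathcal N_{\sqrt3/2}$. For $x,p,y\in C$ this gives

$$\begin{aligned}&\langle By,x-y\rangle+\langle Bp,y-p\rangle+\langle Bx,p-x\rangle\\&\qquad\le\frac{\kappa-1}2\big(\|x-y\|^2+\|y-p\|^2+\|p-x\|^2\big)\le\frac92(\kappa-1)R^2.\end{aligned}$$

Taking $p\in\Gamma$ and $y\in F(T)$ and using (8), we obtain the upper bound for every $M$.

For the lower bound, use (10) with $\zeta=1+qe^{5\pi i/6}$, so that $\chi=1-\sqrt3q/2>0$. Put

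$$\omega=e^{2\pi i/3},\qquad d=\operatorname{Re}\big(\zeta(\bar\omega-1)\big)=\sqrt3\,q-\tfrac32.$$

For $\rho,s>0$ with $\rho^2+s^2<R^2$, define $b$ by $bs=d\rho^2-2\chi s^2$, and let $M\ge|b|$. The points

$$w=\rho+se_3,\qquad p=\rho\omega,\qquad y=\rho\omega^2-se_3$$

satisfy

$$\langle Bw,p-w\rangle=\chi s^2,\quad\langle Bp,y-p\rangle=2\chi s^2,\quad\langle By,w-y\rangle=3d\rho^2-6\chi s^2.\tag{15}$$

Let $E_1$ be the normal cone of $[w,p]+\mathbb Re_4$, let $f_1,f_2,E_2$ be zero, and keep $A$ and $W$ as before. Then $\Omega=[w,p]+\mathbb Re_4$ and $U=P_\Omega$.

Given a method satisfying (3) and (14) with small $\delta$, apply Lemma 5 with $e=e_4$. Translate $w,p,y$ by $te_4$ and keep their names. This changes neither $\Omega$ nor (15). We obtain two problems satisfying Assumption 1, with $F(T_+)=\{w\}$ and $F(T_-)=[p,y]$. They have common solutions $w$ and $p$, respectively, and (11) holds.

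Projecting $x_+$ onto $\Omega$, write

$$x_+=w+\xi(p-w)+\psi e_4+z,\qquad0\le\xi\le1,\quad\mathbb E|\psi|\le6R,\quad\mathbb E\|z\|\le\delta.$$

Both $Bw$ and $By$ have $e_4$-component $\chi t=O(\delta)$. Condition (14) for the first problem therefore gives $\chi s^2\,\mathbb E\xi=O(\delta)$. For the second problem it follows that

$$\varepsilon+\delta\ge\mathbb E\langle By,x_--y\rangle\ge3d\rho^2-6\chi s^2-O(\delta),$$

with constants independent of the method. Letting $\delta\to0$ gives $\varepsilon_D^*(M)\ge3d\rho^2-6\chi s^2$ for all $M\ge|b|$. Now let $s\to0$ and $\rho\to R$. □

The outputs for $\hat B$ solve a modified problem and need not approach $\Gamma$ as $\delta\to0$. The next algorithm uses them only when a point computed from $B$ fails a test.

**Algorithm 2.**

**Initialization.** *Choose positive numbers $\delta_k\to0$. At stage $k$, all runs of Algorithm 1 use the tolerance $\delta_k$.*

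**Step 1.** *Let $u_k$ be the output for $G=B$.*

**Step 2.** *Let $v_k$ be the output for the constant operator $G\equiv Bu_k$, with $U,V,W$ replaced by identity mappings.*

**Step 3.** *If $c=0$ or $\langle Bu_k,u_k-v_k\rangle\le cR^2$, put $x_k=u_k$. Otherwise let $x_k$ be the output for $G=\hat B$.*

**Theorem 3.** *Let Assumption 1 hold with $\mathcal B=\mathcal N_q$, or with $\mathcal B=\mathcal M_{\beta,L}$ and $\beta>0$. Let $I-W$ be demiclosed at zero. Then stage $k$ of Algorithm 2 has a budget depending only on $\delta_k,\mathcal B,R,M$, and*

$$\operatorname{res}(x_k)\le\delta_k,\qquad\operatorname{gap}(x_k)\le cR^2+\delta_k.$$

*Every weak cluster point of $\{x_k\}$ lies in $\Gamma$. If $q<1$ or $\beta>0$, the sequence converges strongly to the only point of $\Gamma$.*

*Proof.* Lemma 4 gives $\langle Bu_k,v_k-y\rangle\le\delta_k$ for all $y\in F(T)$. By monotonicity,

$$\operatorname{gap}(u_k)\le\langle Bu_k,u_k-v_k\rangle+\delta_k.\tag{16}$$

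The budget and the two estimates follow from (16), (6) and Lemma 4.

Fix $p\in\Gamma$. By Lemma 1(ii), all weak cluster points of the bounded sequences $\{u_k\}$ and $\{v_k\}$ lie in $F(T)$. Hence

$$\liminf_k\langle Bp,u_k-p\rangle\ge0,\qquad\liminf_k\langle Bp,v_k-p\rangle\ge0.$$

Since $\langle Bu_k,u_k-p\rangle\le\delta_k$, we obtain

$$\langle Bu_k-Bp,u_k-p\rangle\to0.\tag{17}$$

The operator $B$ is inverse strongly monotone, with constant $1/2$ or $\beta/L^2$, so $Bu_k\to Bp$. Therefore

$$\limsup_k\langle Bu_k,u_k-v_k\rangle\le\limsup_k\big(\delta_k+\langle Bu_k,p-v_k\rangle\big)\le0.$$

Thus $x_k=u_k$ for large $k$, and $\limsup_k\operatorname{gap}(x_k)\le0$ by (16).

Each weak cluster point lies in $D$ by demiclosedness. Its gap is nonpositive by weak lower semicontinuity, so it lies in $\Gamma$. If $q<1$ or $\beta>0$, then $B$ is strongly monotone with a positive constant, and (17) gives $u_k\to p$. □

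The budget in Lemma 4 is very large. For the expected gap, the switching subgradient scheme of B.T. Polyak [9], applied to $\hat B$, approaches the value $cR^2$ at a polynomial rate.

**Proposition 1.** *Let Assumption 1 hold, let $\Lambda>0$ bound $\|\hat Bx\|$ on $C$, and put $\alpha=R/\sqrt n$. Starting from $x_1=0$, set*

$$x_{k+1}=P_C(x_k-\alpha a_k),\qquad a_k=\begin{cases}\hat Bx_k/\Lambda,&\operatorname{res}(x_k)\le2\alpha,\\a(x_k),&\text{otherwise.}\end{cases}$$

*Then $\mathcal J=\{k\le n:\operatorname{res}(x_k)\le2R/\sqrt n\}$ is nonempty. For $k$ chosen uniformly from $\mathcal J$, we have $\mathbb E\operatorname{gap}(x_k)\le cR^2+\Lambda R/\sqrt n$.*

*Proof.* For $p\in\Gamma$, sum the inequalities

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-2\alpha\langle a_k,x_k-p\rangle+\alpha^2$$

to get $\sum_{k\le n}\langle a_k,x_k-p\rangle\le n\alpha$. By Lemma 2, every term with $k\notin\mathcal J$ exceeds $\alpha$. Hence $\mathcal J\ne\varnothing$, and the mean of the terms with $k\in\mathcal J$ is at most $\alpha$. Apply (6). □

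## 3 Application

### 3.1 Split variational inequality and split convex minimization problems

Problem (2) is a split variational inequality when $E_1,E_2$ are normal cones. It is a split convex minimization problem when $E_i=\partial h_i$ and $f_i=\nabla g_i$ for continuous convex functions $h_i$ and smooth convex functions $g_i$. These are the two applications considered in [13], and neither has a better limit.

**Corollary 1.** *Theorem 1 remains true when (2) is restricted to either of these subclasses.*

*Proof.* The upper bound is inherited. The hard instances of Theorem 1 are already split variational inequalities, on the sets $H_1$ and $\{0\}$. For minimization, take $g_1,g_2,h_1$ to be zero and $h_2=\frac12\|\cdot\|^2$. Then $\Omega$ is unchanged and $\|Ax-VAx\|=\frac\mu{1+\mu}|\langle x,e_3\rangle|$. Only the implied constant in (13) changes. □

### 3.2 Inverse strongly monotone upper levels

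**Corollary 2.** *Let $\dim H_1\ge4$ and let $\mathcal B$ be the class of $\alpha$-inverse strongly monotone operators. Then $\varepsilon^*(M)\to R^2/(8\alpha)$ as $M\to\infty$.*

*Proof.* An operator $B$ is in this class exactly when $2\alpha B\in\mathcal N_1$. This scaling preserves $\Gamma$ and multiplies the gap by $2\alpha$. Apply Theorem 1. □

## 4 Numerical illustration

Table 1 evaluates the limits in Theorems 1 and 2 for $R=1$.

| $q$ | $\le\sqrt3/2$ | $0.9$ | $0.95$ | $1$ |
|---|---|---|---|---|
| All methods | $0$ | $0.0600$ | $0.1525$ | $0.2500$ |
| Methods satisfying (14) | $0$ | $0.1765$ | $0.4363$ | $0.6962$ |

Table 1. Best guaranteed gap for $\mathcal N_q$ as $M\to\infty$

**Example 1.** Let $H_1=\mathbb C\times\mathbb R^2$ and $R=1$. The construction in Theorem 1, with $q=1$, $\rho^2=0.98$ and $s=0.1$, gives the nonexpansive affine mapping

$$S(u,\xi_3,\xi_4)=\Big(\frac{7-i\sqrt{15}}8\,u,\ \frac78\xi_3-3.675,\ \frac78\xi_4\Big)$$

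and the constraint $\xi_3=0$. By (13), a method that guarantees residual $\delta$ for all admissible $T$ cannot guarantee a gap below $0.24375-O(\delta)$, whatever its budget.

**Example 2.** We have not used [13, Theorem 1], which needs a further hypothesis: estimate (16) of that paper relies on $Sp=p$, and this does not follow from $p\in\Gamma$.

In the notation of [13], take $H_1=H_2=\mathbb R$, $T\equiv0$, $S\equiv1$ and $A=U=V=W=F=I$. Choose $\theta_n=0$, $\eta=1$, $\alpha_n=\sigma_n=\beta_n=\zeta_n=1/2$ and $\gamma_n=1/(n+2)$. The algorithm of [13] becomes

$$x_{n+1}=\tfrac34x_n+\tfrac18-\gamma_n\big(\tfrac12x_n+\tfrac14\big).$$

It converges to $1/2$, whereas $\Gamma=\{0\}$.

## Conclusion

In dimension at least four, with arbitrarily small residuals and no fixed bound on $\|S0\|$, the best dual gap that can be guaranteed for the common solution problem with nonexpansive $S$ is $R^2/4$. Inertia, adaptive step sizes and randomization cannot lower it. Methods that solve the merged hierarchical problem are limited to $(3\sqrt3-9/2)R^2$, while the modified operator $\frac78x-S(x/2)$ reaches the optimal value. We have not determined the exact limit for a fixed $M$, or in dimensions below four.
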